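# Maxmin Q-learning without Discounting: Stopping Runaway Overestimation

Claude

*Autonomous unpublished manuscript*

## Abstract

With a constant step-size $\alpha$ and no discounting, the overestimation of Q-learning can exceed the cost of a step and then accumulate forever. A one-step analysis suggests that Maxmin Q-learning needs about $\log_2 M$ estimators to cancel overestimation over $M$ actions. That analysis assumes a distribution for the errors, whereas we study the errors that the online tabular algorithm produces. For any behaviour that is greedy with probability at least $p$, we 1) show that the worst-case critical reward noise of Q-learning is of order $1/\sqrt{\alpha\ln(1/p)}$; 2) prove that $N\ge\max\{2,C\ln(1/p)\}$ estimators tolerate every noise level, however many states and actions there are; 3) prove that this order is optimal, and determine the critical noise of smaller ensembles up to constants; and 4) show that order $\ln M$ estimators are needed, and suffice, when updates come from a fixed distribution. In particular, two estimators are enough under $\epsilon$-greedy behaviour with $\epsilon\le0.01$.

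## 1 Introduction

Q-learning bootstraps from a maximum of noisy estimates, and this maximum is biased upwards (Thrun & Schwartz, 1993). Maxmin Q-learning (Lan et al., 2020) keeps $N$ estimates of each action value and maximizes their minimum. One of its clearest successes is on undiscounted Mountain Car with Gaussian reward noise. At the highest noise level tested, Q-learning failed to reach the goal, while Maxmin Q-learning kept learning.

The accompanying theory does not cover this regime. The convergence theorem of Lan et al. needs decaying step-sizes and, without discounting, needs every policy to terminate. Their bias formula concerns one update with independent uniform errors, and it vanishes near $N=\log_2M$. In a running algorithm, errors are inherited through the targets and also decide which action is updated next. It is therefore unclear whether a finite ensemble only postpones failure to a higher noise level or can remove it altogether.

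Other results leave this question open as well. Q-learning converges on stochastic shortest path problems with decaying step-sizes (Tsitsiklis, 1994; Yu & Bertsekas, 2013). Constant step-size analyses rely on a contraction (Beck & Srikant, 2012), including the result that a nonsmooth operator can cause a bias of order $\sqrt\alpha$ (Zhang et al., 2024). Work on behaviour that follows the current estimates treats a single estimator in discounted problems (Nanda & Chen, 2025; Mehta & Meyn, 2026). Later rules for choosing the ensemble size again assume the error distribution (Chen et al., 2021; Wang et al., 2021). The closest precedent is the failure condition of Thrun & Schwartz (1993), which is also derived from assumed errors.

In this paper, we show that a finite ensemble removes the failure, and that the size needed is set by how often the agent deviates from its greedy action. Our proof bounds an exponential input-output gain for each state-action pair and then closes the loop along the trajectory. Its outline follows the small-gain theorem (Zames, 1966), and its criterion resembles the first-moment criterion for branching random walks (Biggins, 1976). That staying close to the target policy stabilizes bootstrapping is familiar from linear function approximation (Tsitsiklis & Van Roy, 1997; Melo et al., 2008). That high estimates are corrected soonest is the hot stove effect (Denrell & March, 2001).

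## 2 Problem Setting

Consider a finite Markov decision process (MDP) with discount $\gamma\in[0,1]$. Some transitions may end the episode, after which a new one starts. Policies need not terminate. The agent holds tables $Q^1,\dots,Q^N$ with fixed initial values, and we write
$$Q_t^{min}(s,a)=\min_iQ_t^i(s,a),\qquad V_t(s)=\max_aQ_t^{min}(s,a).$$

At time $t$ the agent takes $A_t$ in $S_t$, moves to $S_{t+1}$, and receives $r_t+\sigma\xi_t$. Here $r_t$ is the mean reward of the transition and $\sigma>0$. It picks an estimator $I_t$ and updates
$$Q^{I_t}_{t+1}(S_t,A_t)=(1-\alpha)Q_t^{I_t}(S_t,A_t)+\alpha(v_t+\sigma\xi_t),\qquad v_t=r_t+\gamma V_t(S_{t+1}).$$
If the episode ends, then $v_t=r_t$ and $S_{t+1}$ denotes the next start state. The index $I_t$ is uniform and $\xi_t$ is standard normal. They are independent of each other, of the past and of the transition. This is Algorithm 1 of Lan et al. with a buffer of size one, and $N=1$ is Q-learning.

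**Assumption 1 (Rewards and step-size).** Always $r_t\le-c$ for some $c\ge0$, and $0<\alpha\le1/25$.

**Assumption 2 (Behaviour).** Given the past, $A_t$ maximizes $Q_t^{min}(S_t,\cdot)$ with probability at least $p\in(0,1)$.

The behaviour is otherwise arbitrary. For $\epsilon$-greedy over $M$ actions, $p=1-\epsilon+\epsilon/M$. We put
$$L=\ln(1/p),\qquad \tau=\sigma\sqrt\alpha .$$

We call the algorithm *stable* if $\sum_{t<T}\mathbb E e^{\theta v_t}=O(T)$ for some $\theta>0$. In that case the Borel–Cantelli lemma gives $v_t\le3\theta^{-1}\ln t$ eventually. Every entry is an average of its initial value and past targets, so almost surely all entries are at most $O(\ln t)$. We say that the algorithm *runs away* if $\liminf_t V_t(s)/t>0$ almost surely for some $s$. A stable algorithm cannot run away.

## 3 Understanding when Overestimation Runs Away

Consider an undiscounted MDP with one state. It has $M$ *loop* actions that return to this state, and one *exit* action that ends the episode. Every action has mean reward $-1$, so the agent should exit at once and $V^*=-1$. However, each loop bootstraps from the best-looking action. If the advantage of that action outweighs the step cost, the loops lift one another.

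**Theorem 1.** *In this MDP, the algorithm runs away in each of the following cases:*

*(i) $N=1$, $M=2$, the behaviour is $\epsilon$-greedy with $\epsilon\in(0,1]$, and $\sigma\ge350/\sqrt{\alpha\epsilon}$.*

*(ii) $M$ exceeds an absolute constant $M_0$, $N\le\frac16\ln M$, the behaviour is uniform, and $\sigma\ge7\sqrt{N/(\alpha\ln M)}$.*

The proof is in Appendix A. Part (i) shows that any amount of exploration exposes Q-learning to this failure. Part (ii) agrees with the one-step prescription of order $\ln M$ estimators, but it uses behaviour that ignores the estimates.

## 4 Stability of Maxmin Q-learning

Define the *critical noise* $\sigma^*(N,p,\alpha)$ as the largest level below which the algorithm is stable for all finite MDPs, discounts, initial values and behaviours that satisfy Assumptions 1 and 2 with $c=1$.

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ such that:*

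*(i) If $N\ge\max\{2,C_0L\}$, or if $N\ge2$ and $p\ge0.99$, then $\sigma^*=\infty$. Stability in these cases needs only $c=0$.*

*(ii) For every $N$, $\ \sigma^*\ge c_0\sqrt{N/(\alpha L)}$.*

*(iii) If $N=1$ or $N\le c_0L$, then $\sigma^*\le C_0\sqrt{N/(\alpha L)}$. At every higher noise level, some one-state MDP runs away under an $\epsilon$-greedy behaviour that satisfies Assumption 2.*

Thus the smallest ensemble that tolerates all noise levels has size $\Theta(1+\ln(1/p))$. For any fixed $\epsilon<1$, one ensemble size works for every number of actions. When $\epsilon\le0.01$, the second estimator already changes the critical noise from finite to infinite.

The same argument bounds the estimation bias of the running algorithm, with no dependence on the horizon.

**Corollary 1.** *Let the transitions be deterministic, the mean rewards arbitrary, $\gamma<1$ and $\alpha\le1/25$. Under Assumption 2, put*
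$$\mathrm{Bias}=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,[V_t(S_t)-V^*(S_t)].$$
*If $N\ge2$ and $p\ge0.99$, then $\mathrm{Bias}\le50\,\sigma\sqrt\alpha$. If $N\ge C_0(1+L)$, then $\mathrm{Bias}<0$.*

The number of actions drops out because an overestimated action tends to be the one updated next. This link is absent in an idealized infinite replay buffer, and the dependence on $M$ then returns.

**Theorem 3.** *Suppose that each $(S_t,A_t)$ is instead drawn independently from a fixed distribution with full support, with a fresh successor and reward. If there are $M$ actions, Assumption 1 holds and $N\ge C_0\ln(2M)$, then the algorithm is stable for every $\sigma$.*

The example in Theorem 1(ii) samples in this way, so the order $\ln M$ cannot be improved. The proofs for this section are in Appendix C.

## 5 Stability Analysis through Gains

We isolate the $N$ estimates of one state-action pair and call them a *cell*. A cell starts from $q_0\in\mathbb R^N$. At its $k$-th step, only coordinate $I_k$ changes:
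$$q_{k+1}^{I_k}=(1-\alpha)q_k^{I_k}+\alpha(v_k+\sigma\xi_k).$$
In this section and Appendix B, indices count the steps of the cell. The samples $(I_k,\xi_k)$ are i.i.d. as above. The *inputs* $v_k$ may be chosen by an adversary who sees the past. Formally, there is a filtration $(\mathcal G_k)$ such that $v_k$ and the samples before $k$ are $\mathcal G_k$-measurable, while the samples from $k$ onwards are independent of $\mathcal G_k$.

Fix $\theta>0$ and put $\lambda=\theta\tau$. A statistic $f(q)$ has *gain* $g$ if, for every $q_0$, there is a constant $C$ such that all input sequences satisfy
$$\sum_{n\ge0}\mathbb E e^{\theta f(q_n)}\le g\sum_{k\ge0}\mathbb E e^{\theta v_k}+C. \tag{1}$$

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $\min_iq^i$ have gain $g$. Put $\bar g=ge^{-\theta c/2}$. Put $\Gamma=1$ if $N=1$, and $\Gamma=\min\{2,e^{\lambda\sqrt{\alpha/(2\pi)}}\}$ otherwise. If $\bar g\,\Gamma<p$, then the algorithm is stable and*
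$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E e^{\theta V_t(S_t)}\le\frac{\bar g}{p-\bar g\,\Gamma}.$$

The factor $\Gamma$ accounts only for transitions from a state to itself. The MDP enters the criterion through $c$ alone, so it remains to bound the gain. Appendix B proves the following bounds, in which $C_1,C_2,\eta$ are absolute positive constants.

| Statistic | $\lambda$ | Gain |
|---|---|---|
| one estimator | any | $e^{\lambda^2/2}$ |
| minimum of $K$ fixed estimators | any | $2e^{C_1\lambda^2/K}$ |
| minimum of all $N\ge2$ | $0.15$ | $e^{-0.023}$ |
| minimum of all $N$ | $\eta N$ | $C_2e^{-\eta N/4}$ |

The last two rows give gains below one at a value of $\lambda$ that does not depend on $\sigma$. This is why the critical noise becomes infinite.

## 6 Conclusion

We determined, up to absolute constants, how many estimators online Maxmin Q-learning needs to rule out runaway overestimation at every noise level. The answer is $1+\ln(1/p)$, compared with $\ln M$ for updates from a fixed distribution.

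Our results concern tabular learning with Gaussian noise of a common variance, and they bound overestimation only. The constants are not optimized, and for $N\ge 2$ in the range $c_0L<N<C_0L$ the critical noise is in general only bounded from below. The Mountain Car experiment of Lan et al. also uses tile coding and a finite replay buffer. Our theorems therefore give a mechanism consistent with that experiment, and do not analyze the experiment itself.

## References

- C. Beck and R. Srikant. Error bounds for constant step-size Q-learning. *Systems & Control Letters*, 2012.
- J. Biggins. The first- and last-birth problems for a multitype age-dependent branching process. *Advances in Applied Probability*, 1976.
- X. Chen, C. Wang, Z. Zhou and K. Ross. Randomized ensembled double Q-learning. *ICLR*, 2021.
- J. Denrell and J. March. Adaptation as information restriction: The hot stove effect. *Organization Science*, 2001.
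- Q. Lan, Y. Pan, A. Fyshe and M. White. Maxmin Q-learning: Controlling the estimation bias of Q-learning. *ICLR*, 2020.
- P. Mehta and S. Meyn. Optimistic training and convergence of Q-learning. arXiv:2602.06146, 2026.
- F. Melo, S. Meyn and M. Ribeiro. An analysis of reinforcement learning with function approximation. *ICML*, 2008.
- P. Nanda and Z. Chen. A minimal-assumption analysis of Q-learning with time-varying policies. arXiv:2510.16132, 2025.
- A. Ng, D. Harada and S. Russell. Policy invariance under reward transformations. *ICML*, 1999.
- S. Thrun and A. Schwartz. Issues in using function approximation for reinforcement learning. *Connectionist Models Summer School*, 1993.
- J. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 1994.
- J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.
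- H. Wang, S. Lin and J. Zhang. Adaptive ensemble Q-learning. *NeurIPS*, 2021.
- H. Yu and D. Bertsekas. On boundedness of Q-learning iterates for stochastic shortest path problems. *Mathematics of Operations Research*, 2013.
- G. Zames. On the input-output stability of time-varying nonlinear feedback systems. *IEEE Transactions on Automatic Control*, 1966.
- Y. Zhang, D. Huo, Y. Chen and Q. Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. *SIGMETRICS*, 2024.

## A The Proof of Theorem 1

Throughout the appendices, $\Phi$ is the standard normal distribution function.

**Proof of (i).** Put $\delta=\epsilon/3$, so that $\tau\sqrt\delta\ge200$, and put $D_0=2\tau/\sqrt\delta$. Let $\phi(x)=x^2/(2D_0)$ for $|x|\le D_0$, and $\phi(x)=|x|-D_0/2$ otherwise. For the two loop values define
$$F=\tfrac12(Q_1+Q_2)+\tfrac14\phi(Q_1-Q_2).$$
The function $F$ is convex, its partial derivatives lie in $[1/4,3/4]$, and $F\le V$. Exit updates leave it unchanged.

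Let $D=|Q_1-Q_2|$. An update of loop $a$ adds $\alpha(V-Q_a)-\alpha+\alpha\sigma\xi$ to $Q_a$. Hence it increases $F$ by at least
$$G_a-\alpha+\tfrac\alpha4\min\{D,D_0\}\,\mathbf 1\{a\text{ has the smaller value}\},\tag{2}$$
where $G_a$ is the change in $F$ caused by adding only $\alpha\sigma\xi$. Convexity gives $\mathbb EG_a\ge0$. Each loop is taken with probability at least $\delta$.

If $D>D_0/2$, the conditional mean increase is at least $-\alpha+\alpha\delta D_0/8\ge\alpha$.

If $D\le D_0/2$, then $\phi$ is quadratic on the range reached by $|\xi|\le1$, because $\alpha\sigma\le D_0/2$. Therefore
$$\mathbb EG_a\ge\frac{\alpha^2\sigma^2}{8D_0}\,\mathbb E[\xi^2;|\xi|\le1]\ge\frac{\alpha\tau\sqrt\delta}{100}\ge2\alpha,$$
and the conditional mean increase is at least $\alpha\delta$.

The lower bounds (2) have bounded conditional variances. The martingale strong law gives $\liminf F_t/t\ge\alpha\delta$. ∎

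**Proof of (ii).** The triples $(A_t,I_t,\xi_t)$ are i.i.d., and we extend them to negative times. For each loop $a$ and estimator $i$, let $z_a^i(t)$ be the stationary process that follows $z\leftarrow(1-\alpha)z+\alpha\sigma\xi_t$ whenever this entry is updated. At each time these $MN$ variables are independent $\mathcal N(0,\tau_0^2)$, with $\tau_0^2=\tau^2/(2-\alpha)$.

The remainder $u_a^i=Q_a^i-z_a^i$ follows $u\leftarrow(1-\alpha)u+\alpha(V_t-1)$. Put
$$\underline u_t=\min_{a,i}u_a^i(t),\qquad Z_t=\max_a\min_iz_a^i(t),$$
where $a$ ranges over the loops. Then $V_t\ge\underline u_t+Z_t$.

Let $\beta=\sqrt{\ln M/(6N)}$ and $y=\beta\tau_0$. The hypotheses give $\beta\ge1$ and $y\ge2$. Since $\Phi(-\beta)\ge e^{-3\beta^2}$ for $\beta\ge1$,
$$\mathbb P(Z_t\le y)\le(1-M^{-1/2})^M\le e^{-\sqrt M}.$$
Put $\Delta_t=(y-Z_t)_+$. We have $\Delta_t\le y+\max_i|z_1^i(t)|$, so Cauchy–Schwarz gives $\mathbb E\Delta_t\le2\sqrt N\,y\,e^{-\sqrt M/2}$.

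Fix $t_0$, and let $n_a^i(t)$ count the updates of an entry during $[t_0,t)$. The input satisfies $V_t-1\ge\underline u_t+y-1-\Delta_t$. Induction on $t$ therefore gives
$$u_a^i(t)\ge\underline u_{t_0}+(y-1)\big(1-(1-\alpha)^{n_a^i(t)}\big)-\alpha\sum_{t_0\le t'<t}\Delta_{t'}.\tag{3}$$

Divide time into blocks of length $T_0=\lceil(M+1)N\ln(2MN)/\alpha\rceil$. Over one block,
$$\mathbb E\max_{a,i}(1-\alpha)^{n_a^i}\le MN\Big(1-\frac{\alpha}{(M+1)N}\Big)^{T_0}\le\frac12 .$$
By (3), the block increments of $\underline u$ dominate a stationary ergodic sequence with mean at least
$$y/4-2\alpha T_0\sqrt N\,y\,e^{-\sqrt M/2}.$$
This is positive for $M\ge M_0$, because $\alpha T_0\sqrt N$ is at most polynomial in $M$. By Birkhoff's theorem, $\underline u$ grows linearly at block endpoints. The sums of $\Delta_t$ within single blocks, and the variables $Z_t$, are stationary and integrable, hence $o(t)$. So $\liminf V_t/t>0$. ∎

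## B The Gain of a Cell

### B.1 Assigning Noise to Earlier Inputs

The difficulty is that an input may depend on all earlier noise. We deal with this by charging each noise variable only to inputs that were chosen before it was revealed.

By monotonicity we may assume that all initial coordinates equal some $B$. For $0\le k<n$, the weight of sample $k$ in $q_n^{I_k}$ is
$$w_{n,k}=\alpha(1-\alpha)^{\#\{l:\ k<l<n,\ I_l=I_k\}},$$
and it satisfies
$$\mathbb E[w_{n,k}\mid\mathcal G_k,I_k]=\alpha(1-\alpha/N)^{n-k-1}.\tag{4}$$

Fix $n$ and a probability vector $\pi$ on the estimators. Put $\omega_k=\pi_{I_k}w_{n,k}$. Give the initial value the index $-1$, with $v_{-1}=B$ and $\omega_{-1}=1-\sum_{k\ge0}\omega_k$. For $0\le l<n$ define
$$\Omega_l=\sum_{k\le l}\omega_k=\sum_i\pi_i(1-\alpha)^{\#\{l':\ l<l'<n,\ I_{l'}=i\}},\qquad b_l=\frac{\theta\sigma\omega_l}{\Omega_l},$$
and put
$$W=\sum_{l=0}^{n-1}\frac{\omega_l^2}{\Omega_l},\qquad \mathcal E_k=\exp\sum_{l=\max(k,0)}^{n-1}\big(b_l\xi_l-b_l^2/2\big).$$
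Exchanging the order of summation gives
$$\theta\langle\pi,q_n\rangle=\sum_{k=-1}^{n-1}\omega_k(\theta v_k+\ln\mathcal E_k)+\theta^2\sigma^2W/2 .$$
By Jensen's inequality,
$$e^{\theta\langle\pi,q_n\rangle}\le e^{\theta^2\sigma^2W/2}\sum_{k=-1}^{n-1}\omega_k\,\mathcal E_k\,e^{\theta v_k}.\tag{5}$$

### B.2 Key Lemmas and the Proofs

**Lemma 1.** *(i) Each $q^i$ has gain $e^{\lambda^2/2}$. (ii) For a fixed set $J$ of $K$ estimators, $\min_{i\in J}q^i$ has gain $2e^{C_1\lambda^2/K}$.*

**Proof.** Suppose that, for each $n$, the vector $\pi$ depends only on the indices, is supported on $J$, and satisfies $\pi_i\le\kappa/K$ and $W\le W_0$. Given $\mathcal G_k$ and all indices, $\mathcal E_k$ has mean one. By (4),
$$\sum_{n>k}\mathbb E[\omega_k\mid\mathcal G_k]\le\frac\kappa K\cdot\frac KN\cdot N=\kappa .$$
Also $\mathbb E\omega_{-1}\le\kappa(1-\alpha/N)^n$, which is summable. Summing (5) over $n$ shows that $\min_{i\in J}q^i\le\langle\pi,q\rangle$ has gain $\kappa e^{\theta^2\sigma^2W_0/2}$.

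For a point mass, $\omega_l/\Omega_l=\alpha$ whenever $\omega_l>0$. Hence $W\le\alpha$, which proves (i).

For (ii), we give less weight to estimators whose samples are unusually old. Let $\ell=\lfloor1/\alpha\rfloor$, so that $(1-\alpha)^{\ell-1}\ge1/e$ and $(1-\alpha)^\ell\le e^{-1/2}$. Number the updates of each estimator backwards from time $n$, starting at $0$. For $\nu\ge0$, let $t_\nu(i)$ be the time of update number $(\nu+1)\ell-1$ of estimator $i$, or $-\infty$ if there is none. Let $h_\nu(i)\in\{1,\dots,K\}$ be the rank of $i$ within $J$ in increasing order of $t_\nu$, with ties broken by index. Define
$$\kappa_\nu=(\nu+1)(\nu+2),\qquad f_i=\min\Big\{1,\ \min_\nu\frac{\kappa_\nu h_\nu(i)}K\Big\},\qquad\Sigma=\sum_{i\in J}f_i,\qquad\pi_i=\frac{f_i}\Sigma .$$

Since $\sum_\nu1/\kappa_\nu=1$, at most $xK$ of the $f_i$ are at most $x$, for every $x<1$. Hence the $h$-th smallest is at least $h/K$, and any $h$ of them sum to at least $h^2/(2K)$. In particular, $\Sigma\ge K/2$ and $\pi_i\le2/K$.

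Let step $l$ be update number $j$ of estimator $i\in J$, where $\nu\ell\le j<(\nu+1)\ell$, and put $h=h_\nu(i)$. Each of the $h$ estimators of rank at most $h$ has $t_\nu\le l$. Each of them therefore has at most $(\nu+1)\ell-1\le j+\ell-1$ updates after $l$. It follows that
$$\Omega_l\ge\frac{(1-\alpha)^j}e\cdot\frac{h^2}{2K\Sigma},\qquad\frac{\omega_l^2}{\Omega_l}\le\frac{2eK}\Sigma\,\frac{f_i^2}{h^2}\,\alpha^2(1-\alpha)^j\le\frac{4e\,\kappa_\nu^2}{K^2}\,\alpha^2(1-\alpha)^j .$$
Summing over $j$, $i$ and $\nu$ gives
$$W\le\frac{4e\alpha}K\sum_{\nu\ge0}\kappa_\nu^2e^{-\nu/2}=:\frac{2C_1\alpha}K .$$
This proves (ii). ∎

**Lemma 2.** *If $N\ge2$ and $\lambda=0.15$, then $\min_iq^i$ has gain $e^{-0.023}$.*

**Proof.** It suffices to treat $N=2$. For larger $N$, keep only the steps with $I_k\in\{1,2\}$, which form a cell with two estimators. This multiplies the sum over inputs in (1) by $2/N$. Each state of the smaller cell persists for a geometric number of steps, which has mean $N/2$ and is independent of that state. The two factors cancel.

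Let $m=\lfloor1/\alpha\rfloor$. For a given $n$, call the steps $\max(0,n-m)\le l<n$ *recent*. Put $\tilde\xi_l=\xi_l$ if $I_l=1$, and $\tilde\xi_l=-\xi_l$ if $I_l=2$. These variables are independent standard normals, and they are independent of the indices. Let $H$ be the sum of the recent $\tilde\xi_l$. Select $j=1$ if $H<0$, and $j=2$ otherwise.

Apply (5) to the point mass at each $i$, and multiply by $\mathbf 1\{j=i\}$. For $k\ge0$, the coefficient of $e^{\theta v_k}$ in the resulting bound on $e^{\theta\min q_n}$ is at most
$$e^{\lambda^2/2}\sum_{i=1}^2\mathbf 1\{I_k=i\}\,w_{n,k}\,\mathbf 1\{j=i\}\,\mathcal E_k^i .$$
Here $\mathcal E_k^i$ is the density that shifts $\xi_l$ by $b=\lambda\sqrt\alpha$ for every $k\le l<n$ with $I_l=i$. This shift moves $H$ in the direction that makes $j=i$ less likely. The terms from the initial value have summable expectations, as in Lemma 1.

Suppose first that $k$ is recent. Given $\mathcal G_k$ and all indices, the mean of $\mathbf 1\{j=i\}\mathcal E_k^i$ is at most $\mathbb P(j=i\mid\mathcal G_k)$. These two probabilities sum to one. By (4), the sum over $i$ has conditional mean at most $\frac\alpha2(1-\alpha/2)^{n-k-1}$.

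Suppose next that $k<n-m$. The mean of $\mathbf 1\{j=i\}\mathcal E_k^i$ is now $\Phi(-bn_i/\sqrt m)$, where $n_i$ counts the recent updates of $i$. The factor $(1-\alpha)^{n_i}$ in $w_{n,k}$ tilts the law of $n_i$ to that of $X\sim\mathrm{Binomial}(m,\tilde p)$, with $\tilde p=(1-\alpha)/(2-\alpha)$. So the sum over $i$ has conditional mean
$$\tfrac\alpha2(1-\alpha/2)^{n-k-1}\cdot2\,\mathbb E\Phi(-bX/\sqrt m).$$

Put $\rho=(1-\alpha/2)^m$. Summing over $n>k$ gives the gain
$$g=e^{\lambda^2/2}\Big(1-\rho\,\mathbb E\big[2\Phi(bX/\sqrt m)-1\big]\Big).$$
We have $bX/\sqrt m\le\lambda$, and $2\Phi(x)-1\ge\sqrt{2/\pi}\,x(1-x^2/6)$ for $x\ge0$. Since $\alpha\le1/25$, we also have $\rho\ge0.603$, $\tilde p\ge0.489$ and $\sqrt{\alpha m}\ge0.979$. Therefore
$$\ln g\le\frac{\lambda^2}2-\rho\,\tilde p\sqrt{\alpha m}\,\sqrt{2/\pi}\,\Big(1-\frac{\lambda^2}6\Big)\lambda\le\frac{\lambda^2}2-0.229\lambda<-0.023 .\qquad∎$$

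**Lemma 3.** *There are absolute constants $\eta,C_2>0$ such that, for $\lambda=\eta N$, the statistic $\min_iq^i$ has gain $C_2e^{-\eta N/4}$.*

**Proof.** Let $m=\lceil2N/\alpha\rceil$ and $K=\lceil N/400\rceil$. Fix $n\ge m$, and consider the steps $n-m\le k<n$. Let $n_i$ count the updates of estimator $i$ in this window, and put
$$\rho_i=(1-\alpha)^{n_i},\qquad\zeta_i=\sigma\sum_{k:\,I_k=i}w_{n,k}\xi_k,\qquad u_i=\frac{\zeta_i+\tau/2}{\rho_i}.$$
Given the indices, the $\zeta_i$ are independent centred normals with variances $\tau^2(1-\rho_i^2)/(2-\alpha)\le\tau^2$. We have
$$q_n^i\le\sum_{k:\,I_k=i}w_{n,k}(v_k-\tau/2)+\rho_i(q_{n-m}^i+u_i),$$
and the weights on the right sum to one.

Let $J$ consist of the $K$ estimators with the smallest $u_i$, and let $U=\max_{i\in J}u_i$. Jensen's inequality gives
$$e^{\theta\min q_n}\le\alpha e^{-\lambda/2}\sum_{k=n-m}^{n-1}e^{\theta v_k}+e^{\theta U}\exp\Big(\theta\min_{i\in J}q_{n-m}^i\Big).\tag{6}$$
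For $n<m$, take the entire history as the window and use estimator 1. The last term is then replaced by $e^{\theta(B+u_1)}$, which has finite mean.

The pair $(U,J)$ is independent of $q_{n-m}$, and its law does not depend on $n$. Sum (6) over $n$, and apply Lemma 1(ii) to each possible value of $J$. Since $\alpha m\le3N$, this yields the gain
$$3Ne^{-\lambda/2}+2e^{400C_1\lambda^2/N}\,\mathbb Ee^{\theta U}.\tag{7}$$

It remains to bound $\mathbb Ee^{\theta U}$. Put $\mu=m/N$, so that $50\le2/\alpha\le\mu\le3/\alpha$. More than $N/2$ estimators have $n_i\le2\mu$, and we call these *light*. Each light estimator has $\rho_i\ge\rho_0:=e^{-7}$.

*The typical value of $U$.* A fixed set of $\lceil N/4\rceil$ estimators receives fewer than half its expected number of updates with probability at most $e^{-N\mu/32}\le e^{-N}$, by Chernoff's bound. Take a union bound over these sets. Outside an event of probability $(2/e)^N$, more than $N/4$ estimators then have $n_i\ge\mu/2$.

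Each such estimator has $\operatorname{Var}\zeta_i\ge\tau^2/4$. So $\zeta_i\le-\tau$ with probability at least $\Phi(-2)>1/50$, and in that case $u_i\le-\tau/2$. A second Chernoff bound gives
$$\mathbb P(U>-\tau/2)\le(2/e)^N+e^{-N/1600}\le2e^{-N/1600}.$$

*The upper tail of $U$.* Let $x\ge4$. If $\rho_0U/\tau>x+1/2$, then more than $N/4$ light estimators have $\zeta_i>\tau x$. This has probability at most $2^Ne^{-Nx^2/8}\le e^{-Nx/4}$. Integrating the tail gives
$$\mathbb Ee^{\rho_0NU/(8\tau)}\le e^{N/16}\big(e^{N/2}+e^{-N/2}\big)\le e^N .$$

Now let $\theta=\eta N/\tau$ with $\eta\le\rho_0/16$. The Cauchy–Schwarz and Jensen inequalities give
$$\mathbb Ee^{\theta U}\le e^{-\eta N/2}+\sqrt2\,e^{-N/3200+8\eta N/\rho_0}.$$
For a small absolute $\eta$, this is at most $3e^{-\eta N/2}$, and also $400C_1\eta\le1/4$. Substituting into (7) completes the proof. ∎

## C The Stability Proofs

### C.1 Proof of Theorem 4

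Give each state-action pair its own i.i.d. list of samples $(I_k,\xi_k)$, used in order at its successive visits. This does not change the law of the algorithm.

Fix a pair and a horizon $T$. Let $\mathcal G_k$ be generated by all randomness except the samples numbered $k$ or higher in this pair's list. If visit number $k$ occurs at a time $t<T$, give the cell the input $v_t$. Otherwise give it the input $-k/\theta$. These inputs are $\mathcal G_k$-measurable, and the artificial ones add at most a constant to the right side of (1). A visit at a time $t\le T$ sees only real inputs. Hence
$$\sum_{t\le T}\mathbb E\big[e^{\theta Q_t^{min}(s,a)};(S_t,A_t)=(s,a)\big]\le g\sum_{t<T}\mathbb E\big[e^{\theta v_t};(S_t,A_t)=(s,a)\big]+C,\tag{8}$$
where $C$ does not depend on $T$.

Put $x_t=e^{\theta V_t(S_t)}$, $X_T=\sum_{t\le T}\mathbb Ex_t$ and $Y_T=\sum_{t<T}\mathbb Ee^{\theta v_t}$. Both sums are finite, because no entry at time $t$ exceeds a constant plus $\sigma\sum_{t'<t}|\xi_{t'}|$. Assumption 2 gives $p\,\mathbb Ex_t\le\mathbb Ee^{\theta Q_t^{min}(S_t,A_t)}$. Summing (8) over all pairs therefore gives
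$$pX_T\le gY_T+C'.\tag{9}$$

We next show that
$$Y_T\le e^{-\theta c/2}(\Gamma X_T+T).\tag{10}$$
If the episode ends at time $t$, or if $V_t(S_{t+1})\le0$, then $e^{\theta v_t}\le e^{-\theta c}$. Otherwise, if $S_{t+1}\ne S_t$, the update does not change the value of $S_{t+1}$, and so $e^{\theta v_t}\le e^{-\theta c}x_{t+1}$.

In the remaining case, $S_{t+1}=S_t=s$ and $V:=V_t(s)>0$. Here $e^{\theta v_t}\le e^{-\theta c}x_t$, which already proves (10) with $2$ in place of $\Gamma$.

For the other values of $\Gamma$, fix a greedy action at $s$. All its entries are at least $V$. If one of them is updated, its new value is at least $\gamma V+\alpha r_t+\alpha\sigma\xi_t$. Thus
$$V_{t+1}(s)\ge\gamma V+\alpha r_t-\alpha\sigma\max\{-\xi_t,0\}.$$
Given the past and the transition, the mean of $V_{t+1}(s)$ is therefore at least $\gamma V+\alpha r_t-\alpha\sigma/\sqrt{2\pi}$. If $N=1$, it is at least $\gamma V+\alpha r_t$. Jensen's inequality and $(1-\alpha)r_t\le-c/2$ now bound $e^{\theta v_t}$ by $e^{-\theta c/2}e^{\lambda\sqrt{\alpha/(2\pi)}}$ times the conditional mean of $x_{t+1}$. For $N=1$ the second factor can be dropped. This proves (10).

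Combining (9) and (10) gives $(p-\bar g\,\Gamma)X_T\le\bar gT+C'$. This is the claimed bound, and (10) then gives $Y_T=O(T)$. ∎

### C.2 Proof of Theorem 2

**Part (i).** Suppose that $N\ge2$ and $p\ge0.99$, and take $\theta=0.15/\tau$. Then $\ln\Gamma\le0.012$, so Lemma 2 gives $g\Gamma\le e^{-0.011}<0.99$.

If instead $p<0.99$, then $L>0.01$. For $C_0$ large enough, $N\ge C_0L$ makes the gain in Lemma 3 at most $p/4$, while $\Gamma\le2$. Theorem 4 applies in both cases, for every $\sigma$ and with $c=0$.

**Part (ii).** For $N=1$, use Lemma 1(i) with $\lambda=1/(2\tau)$. Then $\ln(\bar g\,\Gamma)=-1/(8\tau^2)$, so the algorithm is stable when $\tau^2<1/(8L)$.

For $N\ge2$, part (i) lets us assume $L>0.01$. Use Lemma 1(ii) with $K=N$ and $\lambda=N/(4C_1\tau)$. Then
$$\ln(\bar g\,\Gamma)\le\ln4-\frac N{16C_1\tau^2}.$$
Since $L+\ln4\le140L$, the algorithm is stable when $\tau^2<N/(2240\,C_1L)$.

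**Part (iii).** Suppose that $N\le c_0L$, so that $L\ge1/c_0$. Take $M=\lfloor1/p\rfloor-1$ loops and uniform behaviour, which is greedy with probability at least $p$. For small $c_0$, we have $M\ge M_0$, $\ln M\ge L/2$ and $N\le\frac16\ln M$. Theorem 1(ii) applies.

It remains to treat $N=1$ with $L<1/c_0$. Use Theorem 1(i) with $\epsilon=\min\{1,\frac32(1-p)\}$. This behaviour is greedy with probability at least $1-2\epsilon/3\ge p$. In this range $L/\epsilon$ is bounded by an absolute constant, so the claim follows for large $C_0$. ∎

### C.3 Proof of Corollary 1

Subtract $V^*(s)$ from every entry at $s$. This is potential-based shaping (Ng et al., 1999). It preserves the greedy actions and gives the same algorithm with mean rewards $r+\gamma V^*(s')-V^*(s)$. These are nonpositive because the transitions are deterministic, so Theorem 4 applies with $c=0$.

In the first case, its bound is at most $1/(0.99-e^{-0.011})<1100$, with $\theta=0.15/\tau$. In the second case, Lemma 3 gives $g\le p/4$, so its bound is at most $1/2$. Jensen's inequality gives $\mathrm{Bias}\le\tau\ln(1100)/0.15<50\tau$ and $\mathrm{Bias}\le-(\ln2)/\theta$, respectively. ∎

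### C.4 Proof of Theorem 3

Inequality (8) also holds under this sampling scheme. Let $P(s'\mid s,a)$ be the probability of moving to $s'$ without ending the episode, and put $X(s)=\sum_{t<T}\mathbb Ee^{\theta V_t(s)}$. Divide (8) by the probability of sampling $(s,a)$, and sum over $a$. Since $e^{\theta V_t(s)}\le\sum_ae^{\theta Q_t^{min}(s,a)}$, we obtain
$$X(s)\le gM\Big(T+\sum_{s'}\bar P(s,s')X(s')\Big)+C'',\qquad\bar P(s,s')=\frac1M\sum_aP(s'\mid s,a).$$
For $N\ge C_0\ln(2M)$ with $C_0$ large, Lemma 3 gives $gM\le1/2$. The matrix $\bar P$ is substochastic, so $\max_sX(s)\le T+2C''$. Finally, $e^{\theta v_t}\le1+\sum_se^{\theta V_t(s)}$, which proves stability. ∎
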